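# Space-Time Filters for Acceleration under Relative Gradient Errors

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much relative gradient error is compatible with accelerated convex optimization. Suppose that an adversary may change each gradient by a fraction $\alpha<1$ of its norm. For condition number $\kappa$, earlier guarantees need $\alpha=O(\kappa^{-1/2})$ to keep the complexity $\sqrt\kappa$, and they fall back to the order $\kappa$ of gradient descent when $\alpha$ is constant. We treat a gradient method as a space-time filter and impose an integral Lipschitz condition on its joint frequency response. On quadratics this gives the exact optimal rate, with complexity exponent $\pi/(2\pi-2\arcsin\alpha)$. On all smooth strongly convex functions, we prove that complexity $\kappa^{1/2+o(1)}$ is attainable by a deterministic method if and only if $\alpha\to0$. A power saving over gradient descent is attainable if and only if $\alpha$ stays bounded away from $1$.

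## 1 Introduction

Momentum is the standard way of speeding up gradient methods. On smooth strongly convex functions with condition number $\kappa$, it lowers the number of gradients needed to halve the error from order $\kappa$ to order $\sqrt\kappa$ (Nesterov, 1983), which is optimal (Nemirovski and Yudin, 1983).

Gradients, however, are often known only up to a fraction $\alpha$ of their norm, because of rounding, compression or truncated inner solvers. Gradient descent converges for every $\alpha<1$ (Polyak, 1987), while momentum methods are much more fragile (Lessard et al., 2016). The best complexity bound known to us is of order $\sqrt\kappa+\alpha\kappa$ (Vasin et al., 2025). It gives no acceleration at any fixed error level, however small. This leaves the following problem. *How large can the relative error be before acceleration becomes impossible?*

We approach it with an idea from the space-time graph neural networks of Hadou, Kanatsoulis and Ribeiro (2022). They describe a causal filter by one response in two variables, a graph frequency and a time frequency. They obtain stability to relative perturbations from an integral Lipschitz condition, which limits how fast this response varies on a logarithmic frequency scale. A momentum method on a quadratic is a causal filter of this kind, with the Hessian as its shift operator. Its fragility comes from a resonance that makes its integral Lipschitz constant large, and the resonance can be designed away.

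We make three contributions.

1. We find the best integral Lipschitz filter and prove that no deterministic method has a better rate on quadratics (Theorem 1).
2. We show that a fractional form of momentum accelerates on all smooth strongly convex functions, for every $\alpha<1$ (Theorem 2).
3. We construct a multirate method whose complexity exponent tends to $1/2$ as $\alpha\to0$ (Theorem 3).

Together these locate both thresholds for acceleration (Corollary 1). The exact exponent at a fixed $\alpha$ is determined only for quadratics.

Section 2 reviews earlier work. Section 3 defines the methods and Section 4 states their guarantees. Section 5 evaluates the exponents and Section 6 concludes. All proofs are in the appendices.

**Notation.** Norms are Euclidean, $x_\star$ is a minimizer of $f$, and $f^*$ is the convex conjugate. We identify a sequence $(u_k)_{k\ge0}$ with the series $\sum_k u_kz^k$, so that $z$ is the unit delay.

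## 2 Related Work

**Inexact Gradients.** Worst-case rates of gradient descent under relative errors are given by de Klerk et al. (2020). Lessard et al. (2016), Cyrus et al. (2018) and Gannot (2022) study the trade-off between speed and robustness for methods with short memory. The accelerated rate was shown to survive for $\alpha=O(1/\kappa)$ by Vasin et al. (2023), and for $\alpha=O(\kappa^{-1/2})$ by Kornilov et al. (2023). Vasin et al. (2025) interpolate between the latter regime and gradient descent. Absolute errors lead to a different theory (Devolder et al., 2014).

**Filters and Robustness.** Integral Lipschitz graph filters come from Gama et al. (2020), and their space-time version from Hadou et al. (2022). We use that viewpoint but none of their theorems. Conformal maps are classical tools for gain-margin problems (Khargonekar and Tannenbaum, 1985) and for iterations with complex spectra (Niethammer and Varga, 1983). Related uses in optimization appear in Azizian et al. (2020) and Ugrinovskii et al. (2023). Loops of fractional order as a protection against gain changes go back to Bode (1945).

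**Proof Techniques.** Theorem 2 uses a multiplier of the type of Zames and Falb (1968), together with a discrete form of the $\cos\pi\beta$ coercivity of fractional operators (Ervin and Roop, 2006). Each layer of the multirate method is an accelerated inexact proximal scheme in the spirit of Monteiro and Svaiter (2013). The new point in Theorem 3 is that arbitrarily many layers can be nested without lowering the tolerated error.

## 3 Gradient Methods as Space-Time Filters

Throughout, $f:\mathbb R^d\to\mathbb R$ is convex, has a minimizer, and is scaled to have a $1$-Lipschitz gradient. For $\kappa>1$, the class $\mathcal F_\kappa$ consists of those $f$ that are also $\mu$-strongly convex with $\mu=1/\kappa$. At a query $x_k$, a method receives $\hat g_k=g_k+e_k$, where $g_k=\nabla f(x_k)$.

### 3.1 Frequency Response

A real filter $H(z)=\sum_{l\ge0}h_lz^l$ defines the method

$$x_{k+1}=x_k-\sum_{l=0}^k h_l\,\hat g_{k-l}.\tag{1}$$

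Gradient descent has $H=\eta$, and the heavy-ball method has $H=\eta/(1-mz)$.

If $f$ is quadratic with Hessian $\mathbf S$, then (1) gives $(1-z)g=g_0-zH(z)\mathbf S(g+e)$. Therefore

$$g=\Phi(\mathbf S,z)\,g_0-T(\mathbf S,z)\,e,\tag{2}$$

where

$$\Phi(\lambda,z)=\frac1{1-z+\lambda zH(z)},\qquad T=\lambda zH\Phi=1-(1-z)\Phi=-\lambda\,\frac{\partial_\lambda\Phi}{\Phi}.$$

We call $\Phi$ the *space-time frequency response*. The last identity says that the gain from errors to gradients is the slope of the response on logarithmic axes.

**Remark 1.** For the heavy-ball method, $|T|=(1+m)/(1-m)$ at $z=i$ and $\eta\lambda=1+m$. With the usual tuning, this resonance has height of order $\sqrt\kappa$.

### 3.2 Fractional Momentum

For $0<\beta<1$ and $0<m<1$, *fractional momentum* is the method (1) with

$$H(z)=\eta(1-mz)^{-\beta},\qquad h_l=\eta\binom{l+\beta-1}{l}m^l.\tag{3}$$

It lies between gradient descent ($\beta=0$) and the heavy-ball method ($\beta=1$). The motivation is that $zH/(1-z)$ behaves like a power of the time frequency over a wide band. Rescaling $\lambda$ then acts like rescaling time, so the peak of $|T|$ does not grow with $\kappa$.

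### 3.3 Multirate Momentum

Our second construction repeats one layer at geometrically spaced time scales. Fix small $\tau,\eta_0>0$ and put

$$n=\Big\lceil\frac4\tau\log\frac1\tau\Big\rceil,\qquad \vartheta=(1-\tau)^n\le\tau^4,\qquad \omega_k=\frac{\tau(1-\tau)^{n-k}}{1-\vartheta},\qquad \eta_s=\eta_0\tau^{-2s}.$$

The weights $\omega_1,\dots,\omega_n$ sum to one. Layer $\mathcal R_s$ maps a point $u$ and a gradient guess $p$ to a new point and an averaged gradient.

- $\mathcal R_0(u,p)$ queries $u$, receives $v$, and returns $(u-\eta_0(v-p),\,v)$.
- For $s\ge1$, $\mathcal R_s(u,p)$ sets $x_0=u$ and $p_0=p$, computes for $k=1,\dots,n$

$$\begin{aligned}u_k&=(1-\tau)x_{k-1}+\tau\big(u+\eta_s(p-p_{k-1})\big),\\ (x_k,v_k)&=\mathcal R_{s-1}(u_k,p_{k-1}),\\ p_k&=(1-\tau)p_{k-1}+\tau v_k,\end{aligned}\tag{4}$$

and returns $(x_n,\sum_k\omega_kv_k)$.

**Remark 2.** Layer $s$ makes $n^s$ queries and approximates a proximal step of length $\eta_s$. Like (1), it forms only fixed linear combinations and uses no function values.

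## 4 Stability to Relative Errors

### 4.1 Perturbation Model

Let $0<\alpha<1$. An *$\alpha$-oracle* answers a query $x$ with any vector $\hat g$ such that

$$\|\hat g-\nabla f(x)\|\le\alpha\|\nabla f(x)\|.\tag{5}$$

The answer may depend on the whole history. For example, $\hat g_k=(1+\xi_k)g_k$ with $|\xi_k|\le\alpha$ is the discrete analogue of a time warp of the gradient flow. The model also allows a different warp in each coordinate, as well as rotations.

Let $N(\kappa,\alpha)$ be the least number of queries with which a deterministic method, knowing $\kappa$ and $\alpha$, halves the distance to $x_\star$. The method must succeed for every dimension, starting point, $f\in\mathcal F_\kappa$ and $\alpha$-oracle. Restarting it gives relative accuracy $\varepsilon$ in $N(\kappa,\alpha)\lceil\log_2(1/\varepsilon)\rceil$ queries. Our exponents are expressed through

$$\beta_\alpha=\frac{\arccos\alpha}{\pi},\qquad q_\alpha=\frac1{1+2\beta_\alpha}=\frac{\pi}{2\pi-2\arcsin\alpha}.$$

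### 4.2 Stability Properties on Quadratic Functions

**Definition 1 (Integral Lipschitz Methods).** The method (1) is integral Lipschitz with constant $C$ and rate $\rho\in(0,1)$ if, for all $\lambda\in[\mu,1]$, the functions $H$ and $\Phi(\lambda,\cdot)$ are holomorphic on $|z|<1/\rho$ and satisfy there

$$|\lambda\,\partial_\lambda\Phi(\lambda,z)|\le C\,|\Phi(\lambda,z)|.$$

This is the usual integral Lipschitz condition applied to $\log\Phi$, uniformly in the time frequency. It is equivalent to $|T|\le C$.

**Proposition 1 (Stability to Relative Errors).** *Consider the method (1) with an $\alpha$-oracle. If*

*(A1) $f\in\mathcal F_\kappa$ is quadratic,*

*(A2) the method is integral Lipschitz with constant $C$ and rate $\rho$, and*

*(A3) $\alpha C\le1$,*

*then for every $k\ge1$,*

$$\|g_k\|\le\frac{3(1+C)(k+1)}{1-\rho}\,\rho^k\,\|g_0\|.$$

Errors up to the level $1/C$ therefore leave the rate unchanged. It remains to find the smallest $\rho$ compatible with $C=1/\alpha$. Define

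$$K=\bigcup_{\lambda\in[\mu,1]}\{\zeta\in\mathbb C:|\zeta-\lambda|\le\alpha\lambda\}.$$

This set is the convex hull of two discs and does not contain $0$. Let $\Omega$ be its complement in the Riemann sphere. There is a unique conformal map $\psi$ from the unit disc onto $\Omega$ with $\psi(0)=\infty$ and $\rho_\star:=\psi^{-1}(0)\in(0,1)$.

**Theorem 1 (Optimal Rate on Quadratics).** *Let $\kappa>1$ and $0<\alpha<1$.*

*(a) For every quadratic $f\in\mathcal F_\kappa$ and every $\alpha$-oracle, the method (1) with $H(z)=-(1-z)/(z\,\psi(\rho_\star z))$ satisfies*

$$\|x_k-x_\star\|\le\frac{6\kappa(k+1)}{\alpha(1-\rho_\star)}\,\rho_\star^k\,\|x_0-x_\star\|.$$

*(b) For every deterministic method that starts at $0$ and makes $N$ queries, there are a dimension, a quadratic $f\in\mathcal F_\kappa$ and an $\alpha$-oracle for which the output $x$ satisfies $\|x-x_\star\|\ge\rho_\star^N\|x_\star\|>0$. This holds even if exact function values are also supplied.*

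*(c) The optimal rate satisfies*

$$\kappa^{q_\alpha}\le\frac{1+\rho_\star}{1-\rho_\star}\le\frac{72}{1-\alpha}\,\kappa^{q_\alpha}.$$

Theorem 1 shows that the best integral Lipschitz filter has the optimal rate among all deterministic methods, including nonlinear and adaptive ones. The exponent $q_\alpha$ rises continuously from $1/2$ to $1$, and $q_\alpha-1/2$ is of order $\alpha$. Hence, as $\kappa\to\infty$, the rate $1-\Theta(\kappa^{-1/2})$ survives on quadratics exactly when $\alpha=O(1/\log\kappa)$.

### 4.3 Stability Properties on Convex Functions

A nonlinear gradient moves energy between frequencies, so (2) no longer applies. Fractional momentum still accelerates if its order is below $\beta_\alpha$.

**Theorem 2 (Fractional Momentum Stability).** *Let $0<\beta<\beta_\alpha$. There are constants $\eta,C>0$ and $c\in(0,1/2]$, depending only on $\alpha$ and $\beta$, with the following property. If*

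*(A1) $f\in\mathcal F_\kappa$ is accessed through an $\alpha$-oracle, and*

*(A2) the method (1) uses the filter (3) with $m=1-c\,\kappa^{-1/(1+\beta)}$,*

*then*

$$\sum_{k\ge0}m^{-k}\|g_k\|^2\le C\,\big(f(x_0)-f(x_\star)\big).$$

The resulting exponent $1/(1+\beta)$ is below $1$ at every error level, but it always exceeds $2/3$. For small errors, the multirate method removes this limitation.

**Theorem 3 (Multirate Momentum Stability).** *There are absolute constants $\eta_0>0$ and $\tau_0\in(0,1/100]$ with the following property. If*

*(A1) $f$ is convex with a $1$-Lipschitz gradient and is accessed through an $\alpha$-oracle, and*

*(A2) $\alpha\le\tau\le\tau_0$,*

*then for every $S\ge1$, the point $x$ returned by $\mathcal R_S(u,0)$ after $n^S$ queries satisfies*

$$f(x)-f(x_\star)\le\frac{\tau^{2S}}{2\eta_0}\,\|u-x_\star\|^2.$$

Condition (A2) does not involve the depth $S$. The reason is that each layer is disturbed only by the fluctuation of the errors at its own time scale. These fluctuations are orthogonal, so all layers draw on a single error budget.

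**Corollary 1 (Thresholds for Acceleration).** *The following bounds hold.*

*(i) $N(\kappa,\alpha)\ge(\kappa^{q_\alpha}-1)/3$.*

*(ii) $N(\kappa,\alpha)\le C_{\alpha,\beta}\,\kappa^{1/(1+\beta)}\log(2\kappa)$ for every $\beta\in(0,\beta_\alpha)$.*

*(iii) If $\alpha\le\tau_0^2$ and $\ell=\log(1/\alpha)$, then $N(\kappa,\alpha)\le C\,\kappa^{\frac12+\frac{\log(5\ell)}{2\ell}}\log(2\kappa)$ with an absolute constant $C$.*

*In particular, let $\kappa\to\infty$ with $\alpha=\alpha(\kappa)$. Then $N=\kappa^{1/2+o(1)}$ if and only if $\alpha\to0$. Moreover, $N=O(\kappa^{1-\delta})$ for some $\delta>0$ if and only if $\limsup\alpha<1$.*

## 5 Numerical Illustration

The table evaluates the exponents of $\kappa$ proved above. No simulations are involved. The entries in the last row are approached as $\beta\uparrow\beta_\alpha$.

| $\alpha$ | $0.1$ | $1/2$ | $1/\sqrt2$ | $\sqrt3/2$ | $0.99$ |
|---|---|---|---|---|---|
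| Earlier upper bounds | $1$ | $1$ | $1$ | $1$ | $1$ |
| Quadratics, exact | $0.516$ | $3/5$ | $2/3$ | $3/4$ | $0.917$ |
| All of $\mathcal F_\kappa$, Theorem 2 | $0.681$ | $3/4$ | $4/5$ | $6/7$ | $0.957$ |

For $\alpha=\kappa^{-a}$ with fixed $0<a<1/2$, the earlier bound is of order $\kappa^{1-a}$. Corollary 1(iii) replaces it by $O\big(\sqrt\kappa\,(\log\kappa)^{1+1/(2a)}\big)$.

## 6 Conclusions

We viewed gradient methods as space-time filters and found that their tolerance to relative errors on quadratics is governed by an integral Lipschitz constant. For general smooth strongly convex functions, the square-root exponent survives any vanishing relative error, and some acceleration survives any fixed error below one. Two questions remain open. Our upper and lower exponents on $\mathcal F_\kappa$ do not coincide at a fixed $\alpha$, and our lower bound does not cover randomized methods.

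## A Proof of Proposition 1

Since $\Phi=(1-T)/(1-z)$, the maximum principle on $|z|<1/\rho$ gives $|\Phi|\le M:=(1+C)/(1-\rho)$. Since $T(\lambda,0)=0$, the Schwarz lemma gives $|T|\le C\rho|z|$.

Fix $k\ge1$ and $0<r<1/\rho$, and write $\|u\|_r^2=\sum_{j=0}^kr^{2j}\|u_j\|^2$. The filters in (2) are causal, so we may truncate $e$ after time $k$. Diagonalize $\mathbf S$ in an orthonormal basis and apply Parseval's identity on $|z|=r$. This yields

$$\|g\|_r\le M\|g_0\|+C\rho r\|e\|_r\le M\|g_0\|+\rho r\|g\|_r,$$

where the last step uses (5) and (A3). Hence $\|g_k\|\le Mr^{-k}\|g_0\|/(1-\rho r)$. Choose $\rho r=k/(k+1)$ and use $(1+1/k)^k\le3$. ∎

## B Proof of Theorem 1

### B.1 Upper Bound

By uniqueness, $\psi$ commutes with conjugation, so $H$ has real coefficients. The function $\zeta=\psi(\rho_\star z)$ has a simple pole at $z=0$, a simple zero at $z=1$, and no other zeros or poles. Thus $H$ is holomorphic on $|z|<1/\rho_\star$, and

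$$\Phi=\frac{\zeta}{(1-z)(\zeta-\lambda)},\qquad T=\frac{\lambda}{\lambda-\zeta}.$$

Because $\zeta\notin K$, the function $\Phi$ is holomorphic and $|T|<1/\alpha$. Proposition 1 applies with $C=1/\alpha$. Part (a) follows from $\mu\|x-x_\star\|\le\|\nabla f(x)\|\le\|x-x_\star\|$.

### B.2 Lower Bound

**A polynomial inequality.** Let $\mathcal P$ be the affine space of real polynomials $P$ of degree at most $N$ with $P(0)=1$. For $P\in\mathcal P$, the function $w^NP(\psi(w))$ is holomorphic in the unit disc and equals $\rho_\star^N$ at $w=\rho_\star$. The maximum principle gives $\max_K|P|\ge\rho_\star^N$, which is the Bernstein–Walsh inequality.

The convex coercive function $P\mapsto\max_K|P|^2$ has a minimizer $P_\star$ on $\mathcal P$. Its subdifferential there is the convex hull of the gradients of $P\mapsto|P(\zeta)|^2$ over the points $\zeta\in K$ at which $|P_\star|$ is maximal. So there are finitely many such points $\zeta_1,\dots,\zeta_J$, and positive weights $\nu_j$ summing to one, for which $P_\star$ minimizes $\sum_j\nu_j|P(\zeta_j)|^2$. Consequently,

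$$\sum_j\nu_j|P(\zeta_j)|^2\ge\rho_\star^{2N}\qquad\text{for all }P\in\mathcal P.\tag{6}$$

**The instance.** Regard $V=\mathbb C^J$ as a real Hilbert space with inner product $\operatorname{Re}\sum_j\nu_ju_j\bar v_j$. The all-ones vector $\mathbf 1$ has norm one. Choose $\lambda_j\in[\mu,1]$ with $|\zeta_j-\lambda_j|\le\alpha\lambda_j$, and let $A=\operatorname{diag}(\lambda_j)$ and $Z=\operatorname{diag}(\zeta_j)$. Then $\|(Z-A)u\|\le\alpha\|Au\|$ for all $u$.

Let $d=2J+N+1$. For a linear isometry $U:V\to\mathbb R^d$ with adjoint $U^\top$, define

$$f(x)=\tfrac12\langle U^\top x-\mathbf 1,\,A(U^\top x-\mathbf 1)\rangle+\tfrac\mu2\|x-UU^\top x\|^2,$$

$$\hat g(x)=UZ(U^\top x-\mathbf 1)+\mu(x-UU^\top x).$$

Then $f\in\mathcal F_\kappa$, its minimizer is $x_\star=U\mathbf 1$, and $\hat g$ satisfies (5).

**Choice of $U$.** We use the resisting-oracle argument of Nemirovski and Yudin. Let $V_k$ be the real span of $Z\mathbf 1,\dots,Z^k\mathbf 1$, with $V_0=\{0\}$. Denote the queries by $y_0,\dots,y_{N-1}$ and the output by $y_N$.

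When query $y_k$ is submitted, $U$ has been fixed on $V_k$. Extend it isometrically so that $U(V_{k+1}\ominus V_k)$ is orthogonal to $y_0,\dots,y_k$. After the output, extend it so that $U(V\ominus V_N)$ is orthogonal to $y_0,\dots,y_N$. The dimension $d$ leaves room for these choices.

With this construction, $U^\top y_k$ lies in $V_k$ and is determined by $U|_{V_k}$. Hence $f(y_k)$ and $\hat g(y_k)$ are determined by $U|_{V_{k+1}}$, so the answers can be given online and agree with the final instance. Finally, $\mathbf 1-U^\top y_N=P(Z)\mathbf 1$ for some $P\in\mathcal P$. By (6), $\|y_N-x_\star\|\ge\rho_\star^N$, which proves (b).

### B.3 Size of the Optimal Rate

Let $\theta=\arcsin\alpha$. The number $D=\log\frac{1+\rho_\star}{1-\rho_\star}$ is the hyperbolic distance from $0$ to $\infty$ in $\Omega$. We use two standard facts. Hyperbolic distances decrease when the domain grows. In the sector $|\arg w|<\pi-\theta$, the distance between positive numbers $s<t$ is $q_\alpha\log(t/s)$, since $w\mapsto w^{q_\alpha}$ maps the sector onto the right half-plane.

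For the lower bound, consider the lens

$$\Lambda=\Big\{\zeta:\Big|\arg\frac{\zeta-\mu}{1-\zeta}\Big|\le\theta\Big\}\cup\{\mu,1\}.$$

It lies in the disc with diameter $[\mu,1]$ and in the sector $|\arg\zeta|\le\theta$. For $\zeta\in\Lambda$, the number $\lambda=|\zeta|^2/\operatorname{Re}\zeta$ therefore lies in $[\mu,1]$, and $|\zeta/\lambda-1|=|\sin\arg\zeta|\le\alpha$. So $\Lambda\subset K$. The map $\zeta\mapsto(\zeta-\mu)/(\zeta-1)$ sends the complement of $\Lambda$ onto $|\arg w|<\pi-\theta$, with $0\mapsto\mu$ and $\infty\mapsto1$. Thus $D\ge q_\alpha\log\kappa$.

For the upper bound, let $a=(1-\alpha)\mu$. The domain $\Omega$ contains the disc $|\zeta|<a$, the sector $|\arg(-\zeta)|<\pi-\theta$, and the exterior disc $|\zeta|>2$. Use these in turn for the three legs $0\to-a/2\to-4\to\infty$. This gives

$$D\le\log3+q_\alpha\log(8/a)+\log3.$$

Since $q_\alpha\le1$, part (c) follows. ∎

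## C Proof of Theorem 2

Assume $f(x_\star)=0$, and note that $m\ge1/2$. Put $y_k=x_k-g_k$ and $\varphi_k=f(x_k)-\frac12\|g_k\|^2$, with $y_{-1}=y_0$ and $\varphi_{-1}=\varphi_0$. Smoothness and strong convexity give $0\le\varphi_k\le\frac\kappa2\|g_k\|^2$. The standard inequality $f(x_k)\ge f(x_j)+\langle g_j,x_k-x_j\rangle+\frac12\|g_k-g_j\|^2$ can be rewritten as

$$D_{k,j}:=\varphi_k-\varphi_j-\langle g_j,y_k-y_j\rangle\ge0.$$

Write $(1-z)^\beta=\sum_lb_lz^l$, so that $b_0=1$ and $b_1\le b_2\le\dots<0$. Fix a horizon $N$ and let $r=m^{-1/2}\in(1,2)$. Set $G_k=r^kg_k$ and $E_k=r^ke_k$ for $0\le k\le N$, and extend both by zero. Norms of sequences are $\ell^2$ norms. We bound from both sides the quantity

$$\Sigma=\sum_{0\le j\le k\le N}m^{-j}\,b_{k-j}\,\langle g_j,y_k-y_{k-1}\rangle.$$

**Lower bound from convexity.** We have $\langle g_j,y_k-y_{k-1}\rangle=\varphi_k-\varphi_{k-1}-(D_{k,j}-D_{k-1,j})$. Summation by parts and $D_{j,j}=0$ give

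$$\sum_{k=j}^Nb_{k-j}(D_{k,j}-D_{k-1,j})=-D_{j-1,j}+\sum_{k=j}^{N-1}(b_{k-j}-b_{k+1-j})D_{k,j}+b_{N-j}D_{N,j}\le0.$$

Hence $\Sigma\ge\sum_{k=0}^NA_k(\varphi_k-\varphi_{k-1})$, where $A_k=m^{-k}\sum_{l\le k}b_lm^l\ge m^{-k}(1-m)^\beta>0$. With $b_{-1}=0$,

$$A_{k+1}-A_k=m^{-k-1}\sum_{l=0}^{k+1}(b_l-b_{l-1})m^l\le m^{-k-1}(1-m)^{1+\beta},$$

because the omitted terms of the series are nonnegative. A second summation by parts, with $A_0=1$, yields

$$\Sigma\ge-\varphi_0-\kappa(1-m)^{1+\beta}\|G\|^2.\tag{7}$$

**Upper bound from the frequency response.** Let $B(z)=(1-z/r)^\beta$. Both $B$ and $B^{-1}$ are holomorphic near the closed unit disc. Let $u$ be the sequence $BG$ truncated after time $N$, and let $\Gamma=B^{-1}u$. By causality, $\Gamma$ agrees with $G$ up to time $N$. Therefore $\|E\|\le\alpha\|G\|\le\alpha\|\Gamma\|$.

The definitions give $\Sigma=\sum_{k\le N}\langle u_k,r^k(y_k-y_{k-1})\rangle$. By (1) and (3), for $0\le k\le N$,

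$$r^k(y_k-y_{k-1})=g_0\mathbf 1_{k=0}-\big[\eta rzB^{-1}(\Gamma+E)+(1-rz)\Gamma\big]_k.$$

Now substitute $u=B\Gamma$ and apply Parseval's identity. Since $|z\bar B/B|=1$ on the unit circle, the term containing $E$ is at most $\eta r\alpha\|\Gamma\|^2$ in absolute value. Thus

$$\Sigma\le\|g_0\|^2-\delta\|\Gamma\|^2,\qquad \delta=\min_{|z|=1}\Big\{\eta r\big(\operatorname{Re}[z\bar B/B]-\alpha\big)+\operatorname{Re}[(1-rz)\bar B]\Big\}.\tag{8}$$

To estimate $\delta$, let $w=1-z/r$ and $t=|w|$. Then $|\arg w|<\pi/2$ and $|1-z|\le t+(1-1/r)\le2t$, so

$$\operatorname{Re}[z\bar B/B]\ge\cos\pi\beta-2t.$$

Also $1-rz=w-r(1-m)z$, and $\operatorname{Re}[w\bar B]\ge t^{1+\beta}\sin(\pi\beta/2)\ge\beta t^{1+\beta}$. Put $\Delta=\cos\pi\beta-\alpha$, which is positive because $\beta<\beta_\alpha$. The expression in braces in (8) is at least

$$\eta\Delta-4\eta t+\beta t^{1+\beta}-2(1-m)t^\beta\ \ge\ \eta\Delta-C_\beta\eta^{1+1/\beta}-C_\beta(1-m)^{1+\beta}.$$

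Here we applied Young's inequality to each negative term, and $C_\beta$ depends only on $\beta$.

Choose $\eta$ with $C_\beta\eta^{1/\beta}\le\Delta/4$. Then choose $c\le1/2$ with $(C_\beta+1)c^{1+\beta}\le\eta\Delta/4$. Since $(1-m)^{1+\beta}=c^{1+\beta}/\kappa$, we obtain $\delta-\kappa(1-m)^{1+\beta}\ge\eta\Delta/2$. Combining (7) and (8) gives

$$\tfrac12\eta\Delta\,\|G\|^2\le\varphi_0+\|g_0\|^2\le2f(x_0).$$

Letting $N\to\infty$ completes the proof. ∎

## D Proof of Theorem 3

Consider a call of $\mathcal R_s$ with input $(u,p)$ and output $(x,v)$. The vector $v$ is a fixed convex combination of oracle answers. Write $v=g+e$, where $g$ and $e$ are the same combination of the true gradients and of the errors. Define

$$w=v-p,\qquad r=\frac{x-u}{\eta_s}+w,\qquad \mathcal E=\|r\|^2+\frac{f(x)+f^*(g)-\langle x,g\rangle}{\eta_s}.$$

The second term of $\mathcal E$ is nonnegative by the Fenchel–Young inequality. It is finite because $g$ is a convex combination of gradients. At level $0$ we have $r=0$ and $g=\nabla f(u)$, so smoothness gives

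$$\mathcal E\le\tfrac12\eta_0\|w\|^2.\tag{9}$$

For a call at level $s\ge1$, a subscript $k$ marks the quantities of its $k$th subcall, and $\mathbb E$ denotes the average with weights $\omega_k$. We write $\lesssim$ for inequality up to an absolute constant.

### D.1 One Layer

**Lemma 1.** *There are absolute constants $C_0\ge1$ and $\tau_1>0$, independent of $\eta_0$, such that for $\tau\le\tau_1$ and arbitrary errors, every call at level $s\ge1$ satisfies*

$$\mathcal E+\tau\,\mathbb E\|w_k\|^2+\tau\,\mathbb E\|v_k-v\|^2\le C_0\big(\tau^2\|w\|^2+\mathbb E\|e_k-e\|^2+\tau\,\mathbb E\,\mathcal E_k\big).$$

*Proof.* Write $\eta=\eta_s$ and $h=\eta_{s-1}=\tau^2\eta$.

**Normalization.** The relations (4) and all terms in the lemma are unchanged by each of the following operations:

1. adding $\langle a,\cdot\rangle$ to $f$, adding $a$ to every $g$, and subtracting $a$ from every $e$;
2. adding $\langle a,\cdot\rangle$ and a constant to $f$, and adding $a$ to every $g$, $v$ and $p$;
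3. translating the space.

By the first, we may assume $e=0$. Let $\bar x$ be the proximal point defined by $\bar x+\eta\nabla f(\bar x)=u+\eta p$. By the other two, we may assume $\bar x=0$, $\nabla f(0)=0$ and $f(0)=0$. Then $f\ge0$, $f^*\ge0$ and $x_0=-\eta p_0$. The recursion becomes

$$x_k-(1-\tau)x_{k-1}=-h\big(p_{k-1}/\tau+w_k-r_k\big),\qquad p_k=p_{k-1}+\tau w_k.\tag{10}$$

**One step.** Put $F_k=f(x_k)$ for $k\ge1$ and $F_0=\langle x_0,g_1\rangle$. For every $k\ge1$,

$$F_k+f^*(g_k)\le\langle x_k,g_k\rangle+h\mathcal E_k,\qquad F_{k-1}+f^*(g_k)\ge\langle x_{k-1},g_k\rangle.$$

The second inequality is Fenchel–Young for $k\ge2$, and it is $f^*\ge0$ for $k=1$. Subtract $1-\tau$ times the second from the first. Let $\Psi_k=F_k+\frac\eta2\|p_k\|^2$, and substitute (10) and $g_k=p_{k-1}+w_k-e_k$. The terms $\langle p_{k-1},w_k\rangle/\tau$ cancel, leaving

$$\begin{aligned}\frac{\Psi_k-(1-\tau)\Psi_{k-1}+\tau f^*(g_k)}h\le{}&-\frac{\|p_{k-1}\|^2}{2\tau}-\frac{\|w_k\|^2}2+\frac{\langle e_k,p_{k-1}\rangle}\tau\\&+\langle w_k,r_k-p_{k-1}+e_k\rangle+\langle p_{k-1}-e_k,r_k\rangle+\mathcal E_k.\end{aligned}$$

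The first inner product term is at most $(\frac18\|p_{k-1}\|^2+2\|e_k\|^2)/\tau$. The other two sum to at most $\frac14\|w_k\|^2+4(\|p_{k-1}\|^2+\|e_k\|^2+\|r_k\|^2)$. For $\tau\le1/32$, the right side is therefore at most

$$-\frac{\|p_{k-1}\|^2}{4\tau}-\frac{\|w_k\|^2}4+\frac{3\|e_k\|^2}\tau+5\mathcal E_k.$$

**Summation.** Multiply by $\tau^2(1-\tau)^{n-k}=\tau(1-\vartheta)\omega_k$ and sum over $k$:

$$\frac{\Psi_n}\eta+(1-\vartheta)\,\mathbb E\Big[\frac{f^*(g_k)}\eta+\frac{\|p_{k-1}\|^2+\tau\|w_k\|^2}4\Big]\le\frac{\vartheta\Psi_0}\eta+3\,\mathbb E\|e_k\|^2+5\tau\,\mathbb E\,\mathcal E_k.$$

We have $\Psi_0/\eta=-\frac12\|p_0\|^2-\langle p_0,w_1-e_1\rangle$. Since $\omega_1\ge\tau\vartheta$ and $\vartheta\le\tau^4$, Young's inequality gives

$$\frac{\vartheta\Psi_0}\eta\le\frac{\tau\omega_1}{16}\big(\|w_1\|^2+\|e_1\|^2\big)+8\tau^2\|p_0\|^2.$$

The term in $w_1$ is absorbed on the left. Let $Q=\tau^2\|p_0\|^2+\mathbb E\|e_k\|^2+\tau\,\mathbb E\,\mathcal E_k$. By convexity of $f^*$,

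$$\frac{f(x_n)+f^*(g)}\eta+\|p_n\|^2+\mathbb E\|p_{k-1}\|^2+\tau\,\mathbb E\|w_k\|^2\lesssim Q,\tag{11}$$

and all terms on the left are nonnegative.

**The output.** Unrolling (4) and (10) gives

$$v=\frac{p_n-\vartheta p_0}{1-\vartheta},\qquad \frac{x_n}\eta=-\vartheta p_0-(1-\vartheta)\,\mathbb E\big[p_{k-1}+\tau(w_k-r_k)\big].$$

By (11) and $\|r_k\|^2\le\mathcal E_k$, both vectors have squared norm $\lesssim Q$. In our normalization $g=v$ and $r=x_n/\eta+v$, so $\mathcal E\lesssim Q$. Also

$$\tau\,\mathbb E\|v_k-v\|^2\le\tau\,\mathbb E\|p_{k-1}+w_k\|^2\lesssim Q.$$

Thus the left side of the lemma is $\lesssim Q$. Finally, $\|p_0\|^2\le2\|w\|^2+2\|v\|^2\lesssim\|w\|^2+Q$. Insert this in the definition of $Q$. For $\tau$ below an absolute constant, the resulting multiple of $\tau^2Q$ is absorbed, and

$$Q\lesssim\tau^2\|w\|^2+\mathbb E\|e_k\|^2+\tau\,\mathbb E\,\mathcal E_k.$$

This proves the lemma. ∎

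### D.2 All Layers

Set $\eta_0=1/C_0$ and $\tau_0=\min\{\tau_1,\,1/(9C_0),\,1/100\}$. The calls made by $\mathcal R_S(u,0)$ form a tree. Descend from the root by choosing child $k$ with probability $\omega_k$ at each node. This randomness is used only in the analysis of one fixed run, and $\mathbf E$ denotes its expectation.

Let $v^{(s)}$ and $e^{(s)}$ belong to the node visited at level $s$. Let $E_s$ and $W_s$ be the expectations of its $\mathcal E$ and $\|w\|^2$. Symbols without a level refer to the root. Both $v^{(s)}$ and $e^{(s)}$ are martingales as $s$ decreases, so

$$\sum_{s=1}^S\mathbf E\|v^{(s-1)}-v^{(s)}\|^2=\mathbf E\|v^{(0)}\|^2-\|v\|^2=:X,$$

$$\sum_{s=1}^S\mathbf E\|e^{(s-1)}-e^{(s)}\|^2\le\mathbf E\|e^{(0)}\|^2=:Y.$$

Averaging Lemma 1 and summing over the levels gives

$$\sum_{s=1}^SE_s+\tau\sum_{s=0}^{S-1}W_s+\tau X\le C_0\Big(\tau^2\sum_{s=1}^SW_s+Y+\tau\sum_{s=0}^{S-1}E_s\Big).$$

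Since $C_0\tau\le1$, the terms on the right with $1\le s\le S-1$ are absorbed on the left. So is $C_0\tau E_0$, which is at most $\tau W_0$ by (9). At the root $p=0$, so $W_S=\|v\|^2$. We obtain

$$\mathcal E+\tau X\le C_0\big(\tau^2\|v\|^2+Y\big).$$

Only now do we use the oracle bound. It gives $\|e^{(0)}\|\le\frac\alpha{1-\alpha}\|v^{(0)}\|\le2\tau\|v^{(0)}\|$, and hence $Y\le4\tau^2(\|v\|^2+X)$. Therefore

$$\mathcal E+\tau X\le\frac\tau9\big(5\|v\|^2+4X\big).$$

It follows that $X\le\|v\|^2$, $\mathcal E\le\tau\|v\|^2$ and $\|e\|^2\le Y\le8\tau^2\|v\|^2$. In particular, $\|r\|$ and $\|e\|$ are at most $\|v\|/10$.

Let $R=\|u-x_\star\|$. We have $f^*(g)\ge\langle g,x_\star\rangle-f(x_\star)$, $x=u-\eta_S(v-r)$ and $g=v-e$. Thus

$$f(x)-f(x_\star)\le\langle g,x-x_\star\rangle+\eta_S\mathcal E\le1.1\,R\|v\|-0.78\,\eta_S\|v\|^2\le\frac{R^2}{2\eta_S}.$$

This is the claimed bound. ∎

## E Proof of Corollary 1

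**(i)** By Theorem 1(b), halving the distance requires $N\log(1/\rho_\star)\ge\log2$. By Theorem 1(c), $\log(1/\rho_\star)\le2/(\kappa^{q_\alpha}-1)$. The claim follows from $\frac12\log2>\frac13$.

**(ii)** Theorem 2 gives $\|x_k-x_\star\|^2\le\kappa^2\|g_k\|^2\le C\kappa^2m^k\|x_0-x_\star\|^2$. So $k$ of order $\log(2\kappa)/(1-m)$ suffices.

**(iii)** Let $M=\kappa\max\{4/\eta_0,\tau_0^{-2}\}$, $S=\lceil\log M/(2\ell)\rceil$ and $\tau=M^{-1/(2S)}$. Then $\tau\ge\alpha$. If $S=1$, then $\tau=M^{-1/2}\le\tau_0$. If $S\ge2$, then $S\le(\log M)/\ell$, so $\tau\le\sqrt\alpha\le\tau_0$. Theorem 3 and strong convexity now give

$$\|x-x_\star\|^2\le\frac{\kappa}{\eta_0M}\|u-x_\star\|^2\le\tfrac14\|u-x_\star\|^2.$$

We have $n\le5\tau^{-1}\log(1/\tau)$ and $\log(1/\tau)\le\min\{\ell,\log M\}$. The number of queries is therefore

$$n^S\le5\sqrt M\,(\log M)\,(5\ell)^{S-1}\le5(\log M)\,M^{\frac12+\frac{\log(5\ell)}{2\ell}}.$$

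The exponent is bounded and $M/\kappa$ is an absolute constant, which proves (iii).

**The thresholds.** If $\alpha\to0$, then (i) and (iii) give $N=\kappa^{1/2+o(1)}$. Otherwise $q_\alpha$ stays bounded away from $1/2$ along a subsequence, and (i) rules this out. If $\limsup\alpha<1$, then (ii) gives a power saving, because $N$ is nondecreasing in $\alpha$. Otherwise $q_\alpha\to1$ along a subsequence, and (i) excludes any power saving. ∎
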